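# Natural actor-critic under state aggregation: A sharp step size threshold and a collapse result

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs soft-greedy optimistic policy iteration with interpolation factor $\kappa$ and temperature $\tau$ turns into natural actor-critic when $\kappa\to0$ with the step size $\alpha=\kappa/\tau$ held fixed. Wagner (2013), who observed this, left open where convergence gives way to oscillation. We determine the worst-case boundary at this limit for finite episodic problems with returns in $[0,1]$, exact policy evaluation and state aggregation. Our first main result is that for every $\alpha\le2$, whatever the horizon, natural actor-critic improves monotonically and its trajectory distribution converges. Our second main result is that for every $\alpha>2$ there is a problem with two observations and two actions on which it starts from a nearly optimal policy and enters an attracting cycle with average return nearly zero. The cycle persists for small $\kappa>0$. Local analysis does not detect this threshold: the worst-case step size at which a nondegenerate, fully stochastic optimum loses stability is a larger constant, about $2.50$, which we identify exactly. With general linear features, every basis admits a safe constant step size, but no step size is safe for all bases.

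## 1 Introduction

We study how long a policy improvement step can be when the learner cannot tell all states apart. With a fully observed state and a tabular policy, exact natural policy gradient iteration converges in value for every step size [2]. With aggregated or partially observed states, the best policy may be stochastic, and greedy methods can oscillate. Wagner [20] explained such oscillation as repeated overshooting of a stochastic optimum.

In [21], Wagner showed that natural actor-critic [12, 17] is the limit $\kappa\to0$ of soft-greedy optimistic policy iteration, with effective step size $\alpha=\kappa/\tau$. He suggested that this link might yield a constant step size convergence theorem. He also drew a map of the $(\tau,\kappa)$ plane in which a line separates convergence from oscillation, and posed the location of this line as an open problem. The convergence theorems behind that map [16, 14] require a problem-dependent amount of softness.

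The closest quantitative results come from potential games. The exponential multiplicative weights update can cycle with long steps, while its linear variant is monotone by the Baum–Eagon inequality [15, 4]. For Markov potential games, the sufficient step sizes in [10, 23, 3] shrink with the horizon and the number of players. For static games with a potential in $[0,1]$, Cen, Chen and Chi [7, Lemma 4.3] obtain monotonicity for $\alpha\le1/2$ in the unregularized limit, with any number of players. In our terms, these are problems in which each observation occurs exactly once per episode. Cycles also occur in aggregated value learning with vanishing learning rates at a fixed temperature [18], which is a different regime from ours. None of these works identifies the largest step size that is safe on all problems.

After setting up the model in Section 2, we show that under state aggregation this step size is exactly $2$. Every $\alpha\le2$ is safe (Sec. 3), and every $\alpha>2$ can lose almost the entire range of returns (Sec. 4). We then compute the corresponding threshold for local stability, which is strictly larger (Sec. 5), and treat general features (Sec. 6). Section 7 places the results on Wagner's map.

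## 2 Background

A *problem* is a finite, undiscounted Markov decision process that terminates after at most $H$ decisions, and whose total return $R$ lies in $[0,1]$ on every trajectory. Unreachable states are discarded. If returns lie in an interval of another length, all step size thresholds are divided by that length.

Policies have the Gibbs form $\pi(a|s)\propto e^{\theta^\top\phi(s,a)}$. Let $P_\theta$ be the induced distribution on the finite set of trajectories, and let $J(\theta)=\mathbb E R$. With $N(s,a)$ the number of occurrences of $(s,a)$ in an episode, put

$$d(s)=\sum_a\mathbb E N(s,a),\qquad Q(s,a)=\frac{\mathbb E[R\,N(s,a)]}{d(s)\pi(a|s)},\qquad V(s)=\sum_a\pi(a|s)Q(s,a).$$

Both $Q$ and $V$ lie in $[0,1]$. This $Q$ includes the rewards collected before a visit. They contribute a term independent of $a$, so $Q-V$ is the usual every-visit Monte Carlo advantage. We abbreviate $\sum_{s,a}d(s)\pi(a|s)f(s,a)$ by $\langle f\rangle$.

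**Evaluation.** Evaluation is exact throughout. Let $\psi(s,a)=\phi(s,a)-\sum_b\pi(b|s)\phi(s,b)$. The critic $\hat w$ minimizes $\langle(Q-V-w^\top\psi)^2\rangle$. Equivalently, $G\hat w=\nabla J$, where $G=\langle\psi\psi^\top\rangle$ is the Fisher matrix of $P_\theta$.

The kernel of $G$ consists of the directions that leave the policy unchanged, and it does not depend on $\theta$. We take $\theta$ and $\hat w$ in its orthogonal complement $\Theta$. The fitted advantage is $\bar Q=\hat w^\top\psi$, and the norm $g$ of the natural gradient satisfies

$$g^2=\hat w^\top G\hat w=\langle\bar Q^2\rangle=\langle Q\bar Q\rangle. \tag{1}$$

*State aggregation* means that each state has an observation $y(s)$ and that $\phi(s,a)$ is the indicator vector of $(y(s),a)$. This is the setting of memoryless policies under partial observability. In this case we define $N,d,Q,V$ and $\langle\cdot\rangle$ over observations instead of states. Then (1) still holds, and $\bar Q(y,a)=Q(y,a)-V(y)$.

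**Improvement.** The algorithm NAC($\kappa$) of [21] is

$$\theta_{k+1}=(1-\kappa)\theta_k+\alpha\hat w(\theta_k),\qquad \alpha>0,\quad\kappa\in[0,1]. \tag{2}$$

For $\kappa=0$ this is natural actor-critic. For $\kappa>0$, putting $\tau=\kappa/\alpha$ and $w_k=\tau\theta_k$ gives $w_{k+1}=w_k+\kappa(\hat w(\theta_k)-w_k)$, which is optimistic policy iteration at temperature $\tau$.

We call $\alpha$ **safe** for a problem if both of the following hold.

- **(S1)** For $\kappa=0$ and every $\theta_0$, the sequence $J(\theta_k)$ is nondecreasing, $\sum_k g(\theta_k)<\infty$, and $\sum_k\|P_{\theta_{k+1}}-P_{\theta_k}\|_1<\infty$.
- **(S2)** For every $\varepsilon>0$ there is $\kappa_0>0$ such that, for all $\kappa\le\kappa_0$ and all $\theta_0$, we have $J(\theta_k)\ge J(\theta_j)-\varepsilon$ whenever $k\ge j$, and $\limsup_k J(\theta_k)-\liminf_k J(\theta_k)\le\varepsilon$.

Under (S1) the trajectory distribution converges. Hence so does the policy at every state that the limiting distribution visits.

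**The Kurdyka–Łojasiewicz inequality.** Below, "definable" refers to the real field with the exponential function, which is o-minimal [22]. We use [13, Theorem 1] in its form for submanifolds [6, Theorem 10 and Remark 8 of the arXiv version].

*Let $f>0$ be a differentiable definable function on a bounded definable submanifold of Euclidean space. There are $\rho>0$ and a continuous increasing definable function $\chi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$, such that $\chi(0)=0$ and $\chi'(f)\|\nabla f\|\ge1$ wherever $f<\rho$.*

We may take $\chi$ concave. Indeed, $\chi'$ is monotone near $0$, and if it is nondecreasing there, $\chi$ can be replaced by a linear function.

## 3 Convergence up to step size two

We first reduce safety to a one-step inequality. The part of the argument that proves (S1) follows a standard pattern [1].

**Lemma 1.** *Consider any problem and any $\phi$. Suppose that there are constants $B,c>0$ such that $|\bar Q|\le B$ and*

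$$J(\theta+\alpha\hat w)-J(\theta)\ge c\,g(\theta)^2 \tag{3}$$

*for all $\theta$. Then $\alpha$ is safe.*

*Proof.* The map $\theta\mapsto2\sqrt{P_\theta}$ pulls the Euclidean metric back to $G$, so it is an immersion of $\Theta$. It has a continuous inverse, because $P_\theta$ determines $\pi$ continuously and $\theta\in\Theta$ is a linear function of the log-ratios of action probabilities. Its image is therefore a bounded definable submanifold. On this submanifold $J$ has gradient norm $g$.

For each level $\bar J\in[0,1]$, apply the Kurdyka–Łojasiewicz inequality to $|J-\bar J|$ on the set where it is positive. This gives $\rho$ and a concave $\chi$, depending on $\bar J$, with

$$\chi'(|J-\bar J|)\,g\ge1\qquad\text{whenever }0<|J-\bar J|<\rho. \tag{4}$$

*(S1).* By (3), $J(\theta_k)$ increases to a limit $\bar J$. Put $f_k=\bar J-J(\theta_k)$ and $g_k=g(\theta_k)$. If some $f_k=0$, then $g_k=0$ and the iteration has stopped. Otherwise, for large $k$,

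$$\chi(f_k)-\chi(f_{k+1})\ge\chi'(f_k)\,c\,g_k^2\ge c\,g_k ,$$

so $\sum_k g_k<\infty$. Moreover,

$$\mathrm{KL}(P_{\theta_k}\|P_{\theta_{k+1}})=\sum_s d(s)\log\sum_a\pi(a|s)e^{\alpha\bar Q(s,a)}\le\tfrac12\alpha^2e^{\alpha B}g_k^2 .$$

Pinsker's inequality completes (S1).

*(S2).* The next policy in (2) is proportional to $\pi^{1-\kappa}e^{\alpha\bar Q}$. Since $0\le x^{1-\kappa}-x\le\kappa$ on $(0,1]$, it differs from the next policy for $\kappa=0$ by $O(\kappa)$, uniformly in $\theta$. As $J$ is a polynomial in the action probabilities, there is a constant $C$ with

$$J(\theta_{k+1})-J(\theta_k)\ge c\,g_k^2-C\kappa .$$

Cover $[0,1]$ by finitely many of the intervals $(\bar J-\rho,\bar J+\rho)$ from (4), and let $\mathcal C$ be the set of their centers. Choose $0<\delta\le\varepsilon/3$ so that the centers are more than $3\delta$ apart. By (4), $g$ is bounded away from zero when $\operatorname{dist}(J,\mathcal C)\ge\delta$. For small $\kappa$, a step from such a point therefore gains a fixed positive amount, and no step loses more than $\delta$. Consequently, each set $\{J\ge\bar J-2\delta\}$ with $\bar J\in\mathcal C$ is forward invariant.

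A decreasing step must start within $\delta$ of a center, so all later values are at most $3\delta$ below its starting value. Applying this to the first step after time $j$ that goes below $J(\theta_j)$ proves the first claim.

For the second claim, boundedness forces $J(\theta_k)$ to come within $\delta$ of some center. Let $\bar J$ be the largest such center. From then on $J(\theta_k)\ge\bar J-2\delta$. Also $J(\theta_k)<\bar J+\delta$, since otherwise it would gain a fixed amount at every subsequent step. $\square$

**Theorem 1.** *For every problem with state aggregation, every $\alpha\in(0,2]$ is safe. In addition,*

$$J(\theta+\alpha\hat w)-J(\theta)\ge\tfrac3{10}\,\alpha(2-\alpha)\,g(\theta)^2 .$$

*Proof outline.* The expectation-maximization bound [4, 9] replaces the likelihood ratio of a trajectory by its logarithm. The logarithm is a sum over decisions, so the horizon disappears. What remains is a bound on a moment generating function at each observation. At $\alpha=2$ we also need the term that this bound discards.

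*Proof.* Let $\theta'=\theta+\alpha\hat w$, and define

$$\Lambda(y)=\log\sum_a\pi(a|y)e^{\alpha\bar Q(y,a)}\ge0,\qquad \Delta=\alpha\bar Q-\Lambda .$$

Then $\ell=\log(P_{\theta'}/P_\theta)$ is the sum of $\Delta$ along the trajectory. We have $J(\theta')-J(\theta)=\mathbb E[R(e^\ell-1)]=I_1+I_2$, where, by (1),

$$I_1=\mathbb E[R\ell]=\langle Q\Delta\rangle=\alpha g^2-\langle V\Lambda\rangle,\qquad I_2=\mathbb E[R(e^\ell-1-\ell)]\ge0. \tag{5}$$

For $x<3$,

$$e^x-1-x\le\frac{x^2}{2(1-x/3)} .$$

To check this, note that $x^2/2-(1-x/3)(e^x-1-x)$ and its derivative vanish at $0$, while its second derivative is $(1-(1-x)e^x)/3\ge0$. Since $\bar Q$ has mean zero at each observation, $\log t\le t-1$ now gives

$$\Lambda(y)\le\sum_a\pi(a|y)\frac{\alpha^2\bar Q^2}{2(1-\alpha\bar Q/3)},\qquad\text{where }\ \tfrac13\le1-\alpha\bar Q/3\le\tfrac53 . \tag{6}$$

Put $\Gamma=(1-V)+2(1-Q)\ge0$. Substituting (6) in (5) and using $\bar Q=Q-V$,

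$$I_1\ge\Big\langle\alpha\bar Q^2\,\frac{1-\alpha/2+\alpha\Gamma/6}{1-\alpha\bar Q/3}\Big\rangle\ge\frac{3\alpha(2-\alpha)}{10}\,g^2+\frac{\alpha^2}{10}\langle\Gamma\bar Q^2\rangle. \tag{7}$$

This proves the stated inequality. With Lemma 1, it proves safety for $\alpha<2$.

Now let $\alpha=2$, and write $\nu(y)=\sum_a\pi(a|y)\bar Q(y,a)^2$. We have $\Lambda\le2$, and (6) gives $\Lambda\le6\nu$. Thus $\Delta^2\le8\bar Q^2+24\nu$. By Cauchy–Schwarz and (7),

$$\mathbb E[(1-R)\ell^2]\le H\langle(1-Q)\Delta^2\rangle\le24H\langle\Gamma\bar Q^2\rangle\le60H\,I_1 .$$

Since $|\ell|\le2H$ and $\mathbb Ee^\ell=1$, it follows that

$$\langle\Lambda\rangle=\mathbb E[e^\ell-1-\ell]\le I_2+\tfrac12e^{2H}\,\mathbb E[(1-R)\ell^2]\le30He^{2H}(I_1+I_2).$$

Finally, $\Lambda=\int_0^2(2-t)\operatorname{Var}_{\pi_t}(\bar Q)\,dt$, where $\pi_t\propto\pi e^{t\bar Q}$. Because $\pi_t\ge e^{-2}\pi$, each variance is at least $e^{-2}\nu$. Hence $\langle\Lambda\rangle\ge2e^{-2}g^2$. This proves (3) with a constant depending on $H$, and Lemma 1 applies. $\square$

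Two consequences are worth noting. First, under exact evaluation, this is a constant step size theorem of the kind suggested in [21]. It needs no bound on the aggregation error, no lower bound on the Fisher matrix, and no isolation of stationary points. Second, an identical-interest game is a problem in which the players act in turn, each seeing only their own index. The theorem therefore raises the player-independent monotonicity range of [7], in the unregularized case, from $1/2$ to $2$.

## 4 Collapse beyond step size two

In this section there are two observations, $1$ and $2$, and two actions, $0$ and $1$. The hidden state may store the whole history, so any finite randomized protocol for presenting observations and paying a final return defines a problem.

Write $p=\pi(1|1)$ and $q=\pi(1|2)$, with logits $u$ and $v$. Let $d_1,d_2$ be the expected visit counts. Since $\partial_pJ=d_1\,(Q(1,1)-Q(1,0))$, and similarly for $q$, the update (2) reads

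$$u'=(1-\kappa)u+\alpha\frac{\partial_pJ}{d_1},\qquad v'=(1-\kappa)v+\alpha\frac{\partial_qJ}{d_2}. \tag{8}$$

As in work on imperfect recall [11], we encode polynomials by repeating an observation. If $f$ is smooth on $[0,1]^2$ and $X\sim\mathrm{Bin}(n,p)$, $Y\sim\mathrm{Bin}(n,q)$ are independent, then the Bernstein polynomials $\mathbb Ef(X/n,Y/n)$ and $\mathbb Ef(p,Y/n)$ converge to $f$ in $C^1$.

The first lemma produces a single step that loses value.

**Lemma 2.** *For every $\alpha>2$ there are a one-observation problem, with performance $K(p)$ and visit count $D(p)\ge1$, and numbers $0<p_2<p_0<\frac12<p_1<1$, such that $K'>0$ on $(0,\frac12)$ and*

$$0<K(p_1)<K(p_2)<K(p_0)<\tfrac12,\qquad \alpha\frac{K'(p_0)}{D(p_0)}>\operatorname{logit}p_1-\operatorname{logit}p_0 .$$

*Proof.* If the first action is $0$, stop with return $0$. Otherwise continue until both actions have been taken equally often, and then pay $1$. If this has not happened within $2n$ decisions, stop and pay $0$. With $C_j$ the Catalan numbers,

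$$K(p)=\sum_{j=1}^nC_{j-1}\big(p(1-p)\big)^j .$$

Thus $K(p)=K(1-p)$, and $K'>0$ on $(0,\frac12)$.

For $p<\frac12$ the infinite series sums to $p$, and $p(1-p)$ is inside its radius of convergence. Hence $K(p)<p$, and $K'(p)\to1$ as $n\to\infty$. A simple walk with drift $2p-1$ takes expected time $1/(1-2p)$ to descend one unit, so

$$D(p)\le1+\frac p{1-2p}=\frac1{1-r},\qquad r=\frac p{1-p}.$$

The logit distance from $p$ to $1-p$ is $2\log(1/r)$. Since $\alpha>2$, we can choose $p_0$ close enough to $\frac12$ that $\alpha(1-r)>2\log(1/r)$. For large $n$, the step from $p_0$ then goes strictly beyond $1-p_0$. Take $p_1$ slightly larger than $1-p_0$, and take $p_2\in(1-p_1,p_0)$. $\square$

The second lemma lets the environment shorten the step in either coordinate, by a factor that depends on the current policy.

**Lemma 3.** *Consider a problem with $d_1,d_2>0$ on $[0,1]^2$, and smooth functions $\lambda_i$ satisfying $0\le\lambda_i<1/d_i$ there. There is a sequence of problems whose performances converge uniformly to $J$, and whose update directions in (8) converge in $C^1$ to $(\lambda_1\partial_pJ,\ \lambda_2\partial_qJ)$.*

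*Proof.* By adding an arbitrarily small constant, we may assume $\lambda_i>0$. Then $f_i=1/\lambda_i-d_i$ is smooth and positive. Given $n$, choose $M$ with $M\min f_i\ge n$ for $i=1,2$.

Define a waiting protocol as follows. Present each observation $n$ times, and let $X$ and $Y$ count the uses of action $1$. Then present observation $i$ a bounded random number of further times, with conditional mean $Mf_i(X/n,Y/n)-n$. Pay $0$. The visit counts of this protocol are $Mf_i^{(n)}$, where $f_i^{(n)}$ is the Bernstein polynomial of $f_i$.

Run the waiting protocol with probability $1/(M+1)$, and the original problem otherwise. The resulting performance and visit counts are

$$\frac M{M+1}\,J\qquad\text{and}\qquad\frac M{M+1}\,\big(d_i+f_i^{(n)}\big).$$

The common factor cancels in (8). As $n\to\infty$, we have $M\to\infty$ and $1/(d_i+f_i^{(n)})\to\lambda_i$ in $C^1$. $\square$

**Theorem 2.** *For every $\alpha>2$ and $\varepsilon\in(0,\frac12)$, there are a problem with state aggregation, two observations and two actions, and a number $\kappa_0>0$, such that the following holds for all $\kappa\in[0,\kappa_0]$. The iteration (2), started from the uniform policy, converges to an attracting periodic orbit. It has $J(\theta_k)>1-\varepsilon$ at $k=0$ and for infinitely many $k$, but*

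$$\lim_{n\to\infty}\frac1n\sum_{k<n}J(\theta_k)<\varepsilon .$$

*Proof outline.* We build a ratchet. Each tooth consists of the losing jump of Lemma 2, followed by short ascent steps that return $p$ to its starting value and advance $q$. Advancing $q$ reduces the main part of the return. After many teeth, a separate ascent path leads back to the start. Lemma 3 makes the iteration follow this route.

*Proof.* **Step 1: one tooth.** Take the objects of Lemma 2 and put $h=K(p_2)$. For $0<\eta<1$ and $0<\beta\le\eta h$, define

$$x(s)=\tfrac{1-\eta}2(1+\cos s),\qquad b(s)=\tfrac\beta2(\sin2s-1),$$

$$F(p,s)=h+x(s)\,(K(p)-h)+b(s)\,(p-p_2).$$

For each real $s$, the function $F(\cdot,s)$ is the performance of the following protocol. With probability $x(s)$, run the problem of Lemma 2 on observation $1$. Otherwise present observation $1$ once, and pay $h+b(s)(a-p_2)/(1-x(s))$ for action $a$. This payment lies in $[0,2h]\subset[0,1]$. The visit count is $D_F(p,s)=x(s)D(p)+1-x(s)$.

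Choose $\eta$ small, and then $\beta$ small. We obtain:

1. $\alpha\,\partial_pF(p_0,0)/D_F(p_0,0)>\operatorname{logit}p_1-\operatorname{logit}p_0$.
2. $\partial_sF(p_1,s)>0$ on $[0,\pi]$, and $\partial_sF(p_0,s)>0$ on $[\pi,2\pi]$.
3. $\partial_pF(p,\pi)=-\beta/2<0$ for all $p$.
4. $F(p_2,s)=h$ for all $s$.
5. $\partial_pF(p,0)=(1-\eta)K'(p)-\beta/2>0$ on $[p_2,p_0]$.

Properties 1 and 5 follow from Lemma 2 by continuity, and 3 and 4 are immediate. In property 2, each derivative has the form $c_1|\sin s|+\beta c_2\cos2s$, with $c_1,c_2>0$ independent of $\beta$. If $|\sin s|<\frac12$, the second term is positive. Otherwise the first term dominates for small $\beta$.

**Step 2: the route.** Put $\rho=\varepsilon/4$ and choose an integer $j$ with $2^{-j}<\rho$. For a large odd integer $m$, let

$$J^\circ(p,q)=(1-\rho)(1-q^j)+\rho\,F(p,2\pi mq),\qquad q_i=i/m ,$$

where $i$ may be a half-integer. For $i=1,\dots,m-2$, the route follows

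$$(p_0,q_i)\Rightarrow(p_1,q_i)\to(p_1,q_{i+1/2})\to(p_0,q_{i+1/2})\to(p_0,q_{i+1}).$$

Here $\Rightarrow$ is a jump and $\to$ is a straight segment. The route closes through

$$(p_0,q_{m-1})\Rightarrow(p_1,q_{m-1})\to(p_1,q_{m-1/2})\to(p_2,q_{m-1/2})\to(p_2,q_1)\to(p_0,q_1).$$

It lies in the open square and does not intersect itself.

On every closed segment, the derivative of $J^\circ$ in the direction of travel is strictly positive. On the horizontal segments, this is property 3 or 5. On the segment $p=p_2$, it follows from property 4, since $q$ decreases there. On the remaining vertical segments,

$$\partial_qJ^\circ\ge-j+2\pi m\rho\,\partial_sF>0$$

for large $m$, by property 2.

Because $m$ is odd, the uniform policy $(\frac12,\frac12)$ lies on a horizontal segment. There $J^\circ>(1-\rho)^2>1-\varepsilon/2$. On the *top segment* $q=q_{m-1/2}$, we have $J^\circ\le j/(2m)+\rho<\varepsilon/2$ for large $m$. Fix such an $m$.

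**Step 3: a problem that approximates $J^\circ$.** Present observation $2$ exactly $n$ times, and let $\hat q$ be the fraction of uses of action $1$. With probability $1-\rho$, pay $1-\hat q^{\,j}$ and stop. Otherwise run the protocol of Step 1 with $s=2\pi m\hat q$.

Then $d_2=n$ and $d_1\ge\rho$. The functions $J$ and $d_1$ are the Bernstein polynomials in $q$ of $J^\circ$ and $\rho D_F(p,2\pi mq)$. Fix $n$ so large that $J$ satisfies the strict derivative and value bounds of Step 2, and that

$$\alpha\,\partial_pJ/d_1>\operatorname{logit}p_1-\operatorname{logit}p_0$$

at the start of every jump. The latter is possible by property 1.

**Step 4: the cycle.** Choose points $z_0,\dots,z_{L-1}$ in cyclic order on the route, including all segment endpoints, with $z_0=(\frac12,\frac12)$. Consecutive points differ in one coordinate.

Make the spacing on segments so fine that each logit increment is shorter than the corresponding step of (8) with $\kappa=0$. It has the same sign as that step, since $J$ increases along the segment. By Step 3, the same holds for the jumps. Add further points until a fraction greater than $1-\varepsilon/2$ of all points lies on the top segment.

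If the move from $z_i$ to $z_{i+1}$ is horizontal, define near $z_i$

$$\lambda_1=\frac{u(z_{i+1})-u}{\alpha\,\partial_pJ},\qquad\lambda_2=0 .$$

For a vertical move, exchange the coordinates. On small neighborhoods of the $z_i$, these functions satisfy $0\le\lambda_1<1/d_1$ and $0\le\lambda_2<1/d_2$. Smooth cutoffs with disjoint supports extend them to the square with the same bounds. The map

$$\Phi(u,v)=(u+\alpha\lambda_1\partial_pJ,\ v+\alpha\lambda_2\partial_qJ)$$

is then constant, with value $z_{i+1}$, on a small closed ball $U_i$ around $z_i$ in logit coordinates. Shrink the balls so that they are disjoint, $J>1-\varepsilon/2$ on $U_0$, and $J<\varepsilon/2$ on those centered on the top segment.

By Lemma 3, some problem retains these bounds on $J$ and has an update map, for $\kappa=0$, arbitrarily $C^1$-close to $\Phi$ on $\bigcup_iU_i$. A small $\kappa$ is a further small $C^1$ perturbation. We can therefore fix a problem and $\kappa_0>0$ such that, for all $\kappa\le\kappa_0$, the map (8) sends each $U_i$ into the interior of $U_{i+1}$ with Lipschitz constant at most $\frac12$.

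The contraction principle gives a periodic orbit that attracts all of $U_0$, including the uniform policy. Every $L$-th iterate has $J>1-\varepsilon/2$. The average of $J$ over the orbit is less than $\varepsilon/2+\varepsilon/2$. $\square$

Thus the range in Theorem 1 cannot be enlarged, even if monotonicity and convergence are replaced by the demand that long-run performance keep some fixed fraction of its initial value. The problems in Theorem 2 depend on $\alpha$ and $\varepsilon$, and their horizons are long. We have not tried to minimize them.

## 5 Stability of stochastic optima

The overshooting interpretation suggests locating the threshold by linearizing at a stochastic optimum. We now show that this gives a different constant. Call $\theta^\star\in\Theta$ a *regular optimum* if $\nabla J(\theta^\star)=0$ and $\nabla^2J(\theta^\star)$ is negative definite on $\Theta$. This is a nondegenerate local optimum at which all actions have positive probability.

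For $0<r<e^{-1/2}$, let $z_-<1<z_+$ be the positive solutions of $ze^{-z^2/2}=r$. Define

$$I(r)=r\int_{z_-}^{z_+}e^{z^2/2}\,dz,\qquad\alpha_{\rm loc}=2\max_rI(r). \tag{9}$$

Numerically, $\alpha_{\rm loc}\approx2.50$. For a rigorous lower bound, take $z_+=\sqrt6$. Then $z_-<1/8$ and $r\int_0^{z_-}e^{z^2/2}dz\le z_-^2$, so

$$I(r)\ge6e^{-3}\sum_{n=0}^7\frac{3^n}{n!\,(2n+1)}-\frac1{64}>1.24 .$$

Also $I(r)\to1$ as $r\to0$, and $I(r)\to0$ as $r\to e^{-1/2}$. The maximum in (9) is therefore attained, and $\alpha_{\rm loc}>2.48$.

The next lemma uses the classical method of square-root stopping boundaries [19, 8].

**Lemma 4.** *Let $c=2/\alpha_{\rm loc}$. For a Brownian motion $W$ in any filtration and any integrable stopping time $\sigma$,*

$$\mathbb E(\sigma-W_\sigma^2)^+\le c\,\mathbb E\sigma .$$

*Conversely, for the simple symmetric random walk $X$, there are bounded stopping times $T\ge1$, invariant under $X\mapsto-X$, for which $\mathbb E(T-X_T^2)^+/\mathbb ET$ is arbitrarily close to $c$.*

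*Proof.* Fix a maximizer $r$ in (9). On $[z_-,z_+]$ put

$$\varrho(z)=cr\int_z^{z_+}e^{t^2/2}dt,\qquad\delta(z)=z-re^{z^2/2}\ge0 .$$

Then $\varrho(z_-)=1$, $\varrho(z_+)=0$ and $\delta(z_\pm)=0$. Define an even function $U$ by

$$U(z)=\begin{cases}1-z^2,&0\le z\le z_-,\\ (1-z^2)\varrho(z)+cz\,\delta(z),&z_-\le z\le z_+,\\ 0,&z\ge z_+.\end{cases}$$

On the middle interval, differentiation gives

$$U'=-2z\varrho+2c\delta,\qquad U''=2(c-\varrho),\qquad\Big(\frac U{1-z^2}\Big)'=\frac{2c\delta}{(1-z^2)^2}\quad(z\ne1).$$

The first identity shows that $U$ is $C^1$. The third, applied on each side of $1$, shows that $U\ge(1-z^2)^+$.

Let $\mathcal Lf=\frac12(f''-zf'+2f)$ and $E=\{z:z_-<|z|<z_+\}$. Then $\mathcal LU=c\,\mathbf 1_E$ away from the four boundary points. With $Z_t=W_t/\sqrt t$, the process $tf(Z_t)$ has drift $\mathcal Lf(Z_t)$. Itô's formula applies to $U$, because $U''$ is bounded and piecewise continuous. For bounded $\sigma$ it gives

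$$\mathbb E(\sigma-W_\sigma^2)^+\le\mathbb E[\sigma U(Z_\sigma)]=c\,\mathbb E\int_0^\sigma\mathbf 1_E(Z_t)\,dt\le c\,\mathbb E\sigma , \tag{10}$$

where $tU(Z_t)$ is read as $0$ at $t=0$. Fatou's lemma extends the bound to integrable $\sigma$.

For sharpness, let

$$\Psi(z)=\int_0^ze^{t^2/2}dt+\frac{ze^{z^2/2}}{1-z^2},\qquad\text{so that}\quad\Psi'(z)=\frac{2e^{z^2/2}}{(1-z^2)^2}.$$

Differentiating (9) gives $0=I'(r)=\Psi(z_+)-\Psi(z_-)$. Hence $f(z)=(1-z^2)(\Psi(z)-\Psi(z_-))$ is smooth, is positive on $(z_-,z_+)$, and has simple zeros at $z_\pm$. Direct differentiation gives $\mathcal Lf=0$.

Let $\sigma=\inf\{t\ge1:Z_t\notin E\}$ and $\sigma_n=\min(\sigma,n)$. By optional stopping,

$$t\,\mathbb E[f(|Z_t|);\,\sigma>t]=f_0>0\qquad(t\ge1)$$

for a constant $f_0$. Thus $\mathbb P(\sigma>t)\ge f_0/(t\max_{[z_-,z_+]}f)$, and $\mathbb E\sigma_n\to\infty$.

The function $U-(1-z^2)^+$ is Lipschitz and vanishes outside $E$. On $E$ it is therefore at most $Cf(|z|)$, for some constant $C$. The equality in (10) now gives

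$$\mathbb E(\sigma_n-W_{\sigma_n}^2)^+\ge c\,(\mathbb E\sigma_n-1)-Cf_0 ,$$

so the ratio to $\mathbb E\sigma_n$ tends to $c$.

Finally, fix $n$. Let $T$ be the first integer $t\in[M,nM]$ with $X_t/\sqrt t\notin E$, or $nM$ if there is none. Almost surely, $Z_1$ is not on the boundary of $E$, and Brownian motion crosses a smooth boundary immediately after hitting it. Donsker's theorem therefore gives $(T/M,X_T/\sqrt M)\to(\sigma_n,W_{\sigma_n})$ in distribution as $M\to\infty$. Both $T/M$ and $(T-X_T^2)^+/M$ are bounded by $n$, so their expectations converge. $\square$

**Theorem 3.** *Assume state aggregation. If $\alpha<\alpha_{\rm loc}$, every regular optimum of every problem is an attracting fixed point of (2) for $\kappa=0$, and it continues to an attracting fixed point for sufficiently small $\kappa>0$. If $\alpha>\alpha_{\rm loc}$, some problem with one observation and two actions has a regular optimum that is a repelling fixed point for every $\kappa\in[0,1]$.*

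*Proof.* At a regular optimum, the Jacobian of (2) for $\kappa=0$ is $\mathrm{Id}+\alpha G^{-1}\nabla^2J$. For the first claim it suffices to prove $-\nabla^2J\preceq cG$, since the eigenvalues then lie in $[1-\alpha c,1)\subset(-1,1)$. Continuation in $\kappa$ follows from the implicit function theorem.

Fix $\xi\in\Theta$ and let $\nu(y)=\sum_a\pi(a|y)(\xi^\top\psi(y,a))^2$. Along a trajectory, put $M=\sum_t\xi^\top\psi(Y_t,A_t)$ and $C=\sum_t\nu(Y_t)$. Differentiating $P_\theta$ twice gives

$$\xi^\top G\xi=\mathbb EC,\qquad-\xi^\top\nabla^2J\,\xi=\mathbb E[R(C-M^2)].$$

By Skorokhod's embedding theorem, every centered law with finite variance is the law of Brownian motion at a possibly randomized stopping time whose mean is that variance. We use this to generate the episode from one Brownian motion. At observation $y$, embed the law of $\xi^\top\psi(y,A)$, with $A\sim\pi(\cdot|y)$, in the next piece of the path. Then draw $A$ conditionally on the resulting increment. Use independent randomness for this draw and for the environment.

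The total duration $\sigma$ is a stopping time of the filtration enlarged by this randomness. It satisfies $W_\sigma=M$ and $\mathbb E\sigma=\mathbb EC$.

A piece of the path affects the rest of the episode only through its action. Given the whole trajectory, the piece at step $t$ therefore has mean duration $\mu(Y_t,A_t)$, for a function $\mu$ with $\sum_a\pi(a|y)\mu(y,a)=\nu(y)$. At a stationary point, $Q(y,a)=V(y)$. Hence

$$\mathbb E[R\sigma]=\langle Q\mu\rangle=\langle V\nu\rangle=\mathbb E[RC].$$

Lemma 4 now yields

$$-\xi^\top\nabla^2J\,\xi=\mathbb E[R(\sigma-W_\sigma^2)]\le c\,\mathbb E\sigma=c\,\xi^\top G\xi .$$

For the second claim, use Lemma 4 to choose $T$ with $\gamma=\mathbb E(T-X_T^2)^+/\mathbb ET>2/\alpha$. Let the two actions be the steps of $X$, stop at $T$, and pay $R=\mathbf 1\{X_T^2<T\}$. At logit $u$, the likelihood ratio against the uniform policy is $e^{uX_T/2}\cosh(u/2)^{-T}$.

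By symmetry $J$ is even in $u$, and $J''(0)=-\frac14\mathbb E(T-X_T^2)^+<0$. The Fisher information at $0$ is $\frac14\mathbb ET$. So $u=0$ is a regular optimum and a fixed point, with multiplier $1-\kappa-\alpha\gamma<-1$. $\square$

For $2<\alpha<\alpha_{\rm loc}$, the collapse in Theorem 2 occurs even though every regular optimum is attracting. Its jumps do overshoot the maximum of $K$, in agreement with [20]. However, they start where episodes are short and pass over a region where episodes are long. Linearizing at an optimum sees the Fisher information at that one point only, and misses this effect.

## 6 General linear features

With general features, the critic can extrapolate far outside $[-1,1]$ on rare actions. The size of this extrapolation governs the safe step size.

**Theorem 4.** *(a) For every $\phi$ there is a finite $B$, depending only on $\phi$, such that $|\bar Q|\le B$ for all problems with these features and all $\theta$.*

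*(b) If $|\bar Q|\le B$ for all $\theta$ and $e^{\alpha B}-1-\alpha B<\alpha B^2$, then $\alpha$ is safe. For $B>1$, this includes every $\alpha\le(\log B)/B$.*

*(c) If $B\ge3$ and $\alpha\ge4\log(15B^2)/(B-2)$, there is a one-step problem with four actions, one feature and $|\bar Q|\le B$ on which natural actor-critic has an orbit of period two.*

*Proof.* (a) The critic's objective equals

$$\sum_s\sum_{a<b}d(s)\pi(a|s)\pi(b|s)\Big(Q(s,a)-Q(s,b)-w^\top\big(\phi(s,a)-\phi(s,b)\big)\Big)^2 .$$

This is a weighted least-squares problem whose design matrix depends only on $\phi$ and has full column rank on $\Theta$. The solution of such a problem is a convex combination of the solutions of its nonsingular square subsystems [5]. There are finitely many such subsystems, and their right-hand sides have entries in $[-1,1]$. This bounds $\hat w$, and hence $\bar Q$.

(b) Identity (5) holds for any $\phi$, with states in place of observations. Since $(e^x-1-x)/x^2$ is increasing and $V\le1$,

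$$I_1\ge\Big(\alpha-\frac{e^{\alpha B}-1-\alpha B}{B^2}\Big)g^2 ,$$

and Lemma 1 applies. For the last statement, $(e^{\alpha B}-1-\alpha B)/\alpha$ increases with $\alpha$. At $\alpha=(\log B)/B$, the condition reads $B-1-\log B<B\log B$, which holds for $B>1$.

(c) Let $M=(B-2)/2$. The actions with features $\pm M$ pay $1$, and those with features $\pm(M+1)$ pay $0$. By the representation in (a), $\hat w$ is a weighted average of pairwise slopes. So $|\hat w|\le1$ and $|\bar Q|\le B$. By symmetry, $\hat w$ is odd in $\theta$.

For $\theta>0$, each of the five other pairs has at most $z=e^{-2M\theta}$ times the weight $\pi(a)\pi(b)$ of the pair $(M,M+1)$. At $\bar\theta=\log(15B^2)/(B-2)$, this gives

$$-\hat w(\bar\theta)\ge\frac{1-5Bz}{1+5B^2z}\ge\frac12 .$$

Thus $-\alpha\hat w(\bar\theta)\ge2\bar\theta$, whereas $-\alpha\hat w(\theta)<2\theta$ for $\theta>\alpha/2$. By continuity, some $\theta>0$ satisfies $\theta+\alpha\hat w(\theta)=-\theta$. Oddness completes the orbit. $\square$

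For large $B$, the worst-case safe step size is therefore of order $(\log B)/B$.

## 7 The map near the natural actor-critic corner

The following table collects the results for state aggregation, exact evaluation and returns in $[0,1]$.

| Step size $\alpha$ | Regular optima ($\kappa=0$) | Global behavior ($\kappa=0$) |
|---|---|---|
| $0<\alpha\le2$ | Always attracting | Monotone, with a convergent trajectory distribution |
| $2<\alpha<\alpha_{\rm loc}\approx2.50$ | Always attracting | Can cycle between nearly best and nearly worst |
| $\alpha>\alpha_{\rm loc}$ | Can be repelling | Can cycle between nearly best and nearly worst |

To place this on the map of [21], approach the natural actor-critic corner along the ray $\kappa=\alpha\tau$. Theorems 1 and 2 give

$$\sup_{\text{problems}}\ \limsup_{\kappa\downarrow0}\ \sup_{\theta_0}\Big(\limsup_kJ(\theta_k)-\liminf_kJ(\theta_k)\Big)=\begin{cases}0,&\alpha\le2,\\1,&\alpha>2.\end{cases}$$

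In this sense, the worst-case boundary leaves the corner along the line $\kappa=2\tau$. On or below that line, performance oscillations vanish in the limit on every fixed problem. Above it, they can fill almost the whole range of returns.

These results do not locate the boundary for an individual problem or far from the corner. They also do not give exact convergence for a fixed $\kappa>0$, or optimality of the limit for $\kappa=0$. It remains open how the threshold depends on a prescribed horizon, and how it changes with sampled or bootstrapped evaluation.
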